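# A Short Proof of Edge Selection Consistency for Graphical Point Processes with Positive Baseline Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-touch attribution with a graphical point process depends on learning which event types excite which others. Tao et al. (2023) learn this graph by nonnegative $L_1$-regularized least squares. Their main theorem asserts edge selection consistency and an $L_\infty$ rate for independent paths with bounded inputs under a population irrepresentability condition. We give a short, self-contained proof for a positive baseline intensity, with the same rates and probabilities, explicit constants, and a sample size threshold that depends on the smallest active coefficient. The proof uses one Chernoff bound and one first-order optimality inequality, and it never inverts a random matrix. The original statement also admits a zero baseline. In that case, we prove the error bound with a constant depending on the sparsity and the irrepresentability margin, and we show by a counterexample that the edge selection claim can fail. The rates for the direct and total removal effects follow in both cases.

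**Keywords:** Granger Causality, High Dimensional Statistics, Irrepresentability, Nonnegative Lasso, Point Process.

## 1 Introduction

Attribution scores depend on an estimated graph. For example, a display impression may prompt a search that ends in a purchase. The impression receives its indirect credit only if the edge from display to search is found, and a spurious edge sends credit to the wrong channel. Tao et al. (2023) model such paths to purchase as a multivariate point process and estimate the parents of each node by a nonnegative Lasso. Their Theorem 3 states that this estimator selects no false edge and converges in the $L_\infty$-norm, for a fixed or diverging number of event types. Their guarantees for attribution scores rest on that theorem.

A proof has to deal with three features of the problem. Firstly, the noise is a stochastic integral against a counting process. Secondly, the Gram matrix $V$ is random, while the assumptions concern only its mean $G$. Thirdly, the estimator is constrained to be nonnegative, and a constraint may bind on the active set.

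### 1.1 Related Literature

In this subsection, we review two groups of results: general arguments for Lasso selection, and their versions for point processes.

#### 1.1.1 Selection by the Lasso

Conditions of irrepresentability type appear in Fuchs (2004) and Zhao & Yu (2006). They are commonly used in two ways.

- The primal-dual witness approach (Wainwright 2009) solves the problem restricted to the true support, verifies strict dual feasibility, and shows that all other solutions share the support of the witness. Lee et al. (2015) give a general form of these three steps.

- The direct approach starts from the optimality conditions at an actual solution and uses positive semidefiniteness to exclude false positives (van de Geer & Bühlmann 2009, Lemma 6.2). This argument is the closest to ours. It needs irrepresentability of the Gram matrix in the objective, which here is the random matrix $V$.

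For the nonnegative Lasso, Slawski & Hein (2013) obtain support recovery under a one-sided irrepresentability condition and a minimum signal condition.

#### 1.1.2 Selection for Point Processes

Hansen et al. (2015) control the noise of the least-squares functional by martingale Bernstein inequalities. For additive hazards, Lin & Lv (2013) prove selection consistency under population conditions and a minimum signal condition. A key step is their Lemma 1, which transfers the bounds on $G_{SS}^{-1}$ and $G_{S^{\mathsf c}S}G_{SS}^{-1}$ to the sample versions, where $S$ is the active set. Denis et al. (2024) treat repeated Hawkes paths with positive baselines and a minimum signal condition, and they impose irrepresentability on the sample matrix itself.

Tao et al. (2023) build on Lin & Lv (2013) and Wainwright (2009). Throughout, we refer to the statements in their arXiv version. The journal version gives its assumptions and proofs in an electronic companion, whose details we have not examined.

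### 1.2 Our Approach

Under population assumptions, the established route has five parts: a martingale tail bound, concentration of $V$, a perturbation lemma for inverse matrices, the construction of a witness, and the passage from the witness to every solution. We merge the first two parts, remove the third, and replace the last two by one inequality.

Firstly, we minimize over a simplex that contains the true parameter. The difference between the sample and population gradients is affine, so it is enough to bound it at the $p+2$ vertices. At a vertex, it is an average over independent paths.

Secondly, we freeze this difference at a minimizer and compare the minimizer with one explicit point computed from $G$. First-order optimality then says that a sum of two nonnegative terms is at most zero. This gives the support and the error bound together. Convexity removes the simplex.

The ingredients have precedents. Uniform comparison of sample and population risks on an $L_1$-ball is used by Greenshtein & Ritov (2004). Treating a remainder as extra noise is familiar from Ravikumar et al. (2011) and Lee et al. (2015), and localization by convexity is standard (e.g., Hjort & Pollard 1993). The vector $\boldsymbol h$ in our proof is the usual Lasso certificate, computed with $G$ in place of $V$. The simplification comes from combining these ideas at an actual minimizer, so that neither invertibility nor irrepresentability has to be established for $V$.

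### 1.3 Our Contributions

Firstly, we prove Theorem 3 of Tao et al. (2023) in about one page for a positive baseline. We work under their assumptions of independent paths, bounded inputs, and irrepresentability, and we make the regularization parameter and the required sample size explicit.

Secondly, we settle the remaining case of a zero baseline. The error bound still holds with a larger constant, but the edge selection claim is false in general, however the regularization parameter is chosen. We also show that the sample size needed for edge selection must depend on the smallest active coefficient.

The paper proceeds as follows. Sections 2 and 3 recall the model and the attribution scores, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary materials at the end, with the main proof in Section A.

## 2 Graphical Point Process Model

In this section, we recall the model of Tao et al. (2023). There are $p$ event types. Types $1,\dots,q$ are customer-initiated, with type $1$ denoting conversion, and the others are inputs chosen by the firm. A path $D=\{(t_i,e_i)\}_{i=1}^m$ lists distinct timestamps in increasing order together with their types, and $N_k^D$ counts its type-$k$ events. Each type $e\le q$ has conditional intensity

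$$
\lambda_e(t\mid D)=\mu_e+\sum_{i:\,t_i<t}\alpha_{e_ie}\,\psi_{e_ie}(t-t_i),\qquad \mu_e\ge0,\quad \alpha_{ke}\ge 0. \tag{1}
$$

The kernels $\psi_{ke}$ are known, bounded, left-continuous probability densities on $(0,\infty)$. The positive coefficients $\alpha_{ke}$ give the edges $k\to e$ of the Granger causality graph.

We observe paths $D_1,\dots,D_n$ on windows $[0,T_j]$, where $T_j$ is deterministic or a stopping time. Fix a node $e\le q$ and write

$$
\boldsymbol\theta=(\theta_0,\dots,\theta_p)^\top=(\mu_e,\alpha_{1e},\dots,\alpha_{pe})^\top,\qquad N_j(t)=N_e^{D_j}(t\wedge T_j).
$$

Let $\boldsymbol X_j(t)$ have coordinates $X_{j,0}(t)=1$ and $X_{j,k}(t)=\int_{[0,t)}\psi_{ke}(t-v)\,dN_k^{D_j}(v)$ for $k\ge1$. The intensity (1) is then $\boldsymbol\theta^\top\boldsymbol X_j(t)$. By the definition of an intensity, every nonnegative predictable process $H$ satisfies

$$
\mathbb E\int_0^{T_j}H(t)\,dN_j(t)=\mathbb E\int_0^{T_j}H(t)\,\boldsymbol\theta^\top\boldsymbol X_j(t)\,dt. \tag{2}
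$$

This identity is the only fact about intensities used in the main proof.

## 3 Graphical Attribution Method

Let $D$ have a conversion at $t^\star$, and let $R$ be a nonempty set of earlier events. Tao et al. (2023) define the *direct removal effect* by

$$
\mathrm{att}^{\mathrm{(direct)}}(R\mid D)=1-\frac{\lambda_1(t^\star\mid D\setminus R)}{\lambda_1(t^\star\mid D)}.
$$

Their *total removal effect* also accounts for later events that would be lost. Start with $R^\diamond=R$, and visit in time order the customer-initiated events outside $R$ that lie strictly between the first event of $R$ and $t^\star$. Add $(t_i,e_i)$ to $R^\diamond$ with probability $1-\lambda_{e_i}(t_i\mid D\setminus R^\diamond)/\lambda_{e_i}(t_i\mid D)$. Then

$$
\mathrm{att}^{\mathrm{(total)}}(R\mid D)=\mathbb E\big[\mathrm{att}^{\mathrm{(direct)}}(R^\diamond\mid D)\,\big|\,D\big].
$$

The scores are defined when the denominators are positive. Their estimates $\widehat{\mathrm{att}}$ use the estimated parameters in (1).

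## 4 Estimation

In this section, we define the estimator and state its properties. For a matrix, $\|\cdot\|_{1,\infty}$ denotes the largest absolute row sum.

### 4.1 Model Learning

Define

$$
V=\frac1n\sum_{j=1}^n\int_0^{T_j}\boldsymbol X_j\boldsymbol X_j^\top\,dt,\qquad
\boldsymbol b=\frac1n\sum_{j=1}^n\int_0^{T_j}\boldsymbol X_j\,dN_j,\qquad
\boldsymbol z=(0,1,\dots,1)^\top .
$$

The baseline is not penalized, and the $L_1$ penalty is linear on the nonnegative orthant. The estimator $\hat{\boldsymbol\theta}$ is therefore a solution of

$$
\min_{\boldsymbol u\in\mathbb R^{p+1}_{\ge0}}\ Q(\boldsymbol u),\qquad
Q(\boldsymbol u)=\tfrac12\boldsymbol u^\top V\boldsymbol u-\boldsymbol b^\top\boldsymbol u+\gamma_e\boldsymbol z^\top\boldsymbol u. \tag{3}
$$

Let $G=\mathbb EV$. Both $V$ and $G$ are positive semidefinite, and (2) gives $\mathbb E\boldsymbol b=G\boldsymbol\theta$.

### 4.2 Asymptotic Properties

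We use the three assumptions of Tao et al. (2023).

**Assumption 1** (Independence). *The observed paths are independent and follow model (1).*

The paths need not be identically distributed. We read independence as applying to whole paths, so the firm-initiated inputs may be arbitrary fixed schedules or independent random ones.

**Assumption 2** (Bounded input). *For constants $\overline T$ and $\overline X$ and every $j$, almost surely $T_j<\overline T$ and $\sup_{0<t<T_j}\|\boldsymbol X_j(t)\|_\infty<\overline X$.*

Let $S=\{0\}\cup\{k:\alpha_{ke}>0\}$ be the active set, and let $s$ be its cardinality.

**Assumption 3** (Irrepresentability). *The matrix $G_{SS}$ is nonsingular, and $\|G_{S^{\mathsf c}S}G_{SS}^{-1}\|_{1,\infty}<1-\xi$ for some $\xi\in(0,1)$.*

Write $\kappa=\|G_{SS}^{-1}\|_{1,\infty}$ and $\theta_{\min}=\min_{k\in S}\theta_k$. Thus $\theta_{\min}>0$ exactly when $\mu_e>0$. Fix any $M>0$ with $M\ge2\|\boldsymbol\theta\|_1$. For $0<x\le n$, set

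$$
\sigma=\overline X\,(1+5M\overline X\,\overline T),\qquad
\gamma_e=8\xi^{-1}\sigma\sqrt{x/n},\qquad
\delta=\tfrac54\kappa\gamma_e=10\xi^{-1}\kappa\sigma\sqrt{x/n}. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1–3 and the choices (4), suppose that $\mu_e>0$ and that $n$ is large enough for $\delta<\theta_{\min}$. Then, with probability at least $1-2(p+1)(p+2)e^{-x}$, problem (3) has a solution, and every solution satisfies:*

- *(Edge selection) $\hat{\boldsymbol\theta}_{S^{\mathsf c}}=0$;*
- *($L_\infty$-error) $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\delta$.*

*In particular:*

*(i) For fixed $p$ and $0<\nu<1$, the choice $x=n^\nu$ gives the error bound $10\xi^{-1}\kappa\sigma\,n^{-(1-\nu)/2}$, with probability at least $1-2(p+1)(p+2)\exp(-n^\nu)$.*

*(ii) For diverging $p$ and $\zeta>2$, the choice $x=\zeta\log(p+1)$ gives the error bound $10\xi^{-1}\kappa\sigma\sqrt{\zeta\log(p+1)/n}$, with probability at least $1-3/(p+1)^{\zeta-2}$.*

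These are the conclusions of Theorem 3 of Tao et al. (2023), with their constants equal to $C_1=1$ and $C_2=\sigma$. The constant $\sigma$ involves only the input bounds and a bound on $\|\boldsymbol\theta\|_1$. The requirement of a large sample reads $n\ge x$ and $n>(10\kappa\sigma/(\xi\theta_{\min}))^2x$. Since $\delta<\theta_{\min}$, every true edge is selected as well.

The error bound does not need any lower bound on the coefficients.

**Theorem 2.** *Under Assumptions 1–3 and the choices (4), with $\mu_e=0$ allowed, suppose that $n$ is large enough for $6s\delta<\xi M$. Then, with probability at least $1-2(p+1)(p+2)e^{-x}$, problem (3) has a solution, and every solution satisfies*

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1\le 3s\delta/\xi .
$$

For bounded $s$, this gives the error bounds in (i) and (ii) with $C_2=3s\sigma/\xi$. We next pass from parameters to attribution scores.

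**Theorem 3.** *Fix a path $D$ with $m$ events, a conversion on it, a removal set $R$, and one of the two scores. Let $\underline\lambda>0$ be the smallest denominator in the definition of that score. For the nodes involved, suppose that the kernels are bounded by $\overline\psi$ and that the estimates are nonnegative with $L_\infty$-error at most $\varepsilon$. If $\rho=(1+m\overline\psi)\varepsilon/\underline\lambda<1$, then the corresponding bound below holds:*

$$
\big|\widehat{\mathrm{att}}^{\mathrm{(direct)}}-\mathrm{att}^{\mathrm{(direct)}}\big|\le2\rho,\qquad
\big|\widehat{\mathrm{att}}^{\mathrm{(total)}}-\mathrm{att}^{\mathrm{(total)}}\big|\le2m\rho .
$$

Taking $\varepsilon$ from Theorem 1 or 2 recovers the rates and probabilities in Theorems 4 and 5 of Tao et al. (2023). The direct effect involves only node $1$, and the total effect requires a union bound over at most $p$ nodes.

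### 4.3 Remark on the Positivity Condition

In this subsection, we explain why Theorem 1 involves $\theta_{\min}$. The index $0$ belongs to $S$ even if $\mu_e=0$. When an active coordinate is zero or very small, its sign constraint can bind, and Assumption 3 does not control the resulting multiplier.

**Theorem 4.** *There are models satisfying Assumptions 1–3, with $G$, $\overline X$, and $\overline T$ independent of $n$, of each of the following kinds:*

*(a) the parameter is fixed and $\mu_e=0$;*

*(b) $\mu_e=1$, one edge coefficient equals $1/n$, and the others are fixed.*

*In each of them, on an event whose probability tends to $1/2$, no solution of (3) for any $\gamma_e\ge0$ satisfies both $\hat{\boldsymbol\theta}_{S^{\mathsf c}}=0$ and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty<1$.*

By (a), Assumptions 1–3 alone do not imply the edge selection claim at a zero baseline. By (b), the sample size threshold for that claim must depend on the smallest edge coefficient.

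## 5 Conclusion

In this paper, we derive the consistency of the graphical point process estimator from a gradient bound on a simplex and one optimality inequality. Under Assumptions 1–3, the argument gives edge selection and the $L_\infty$ rate for a positive baseline, once the error level is below the smallest active coefficient. For a zero baseline and bounded sparsity, the rates for parameters and attribution scores remain valid, although edge selection can fail.

## References

Denis, C., Dion-Blanc, C., Lacoste, R. E. & Sansonnet, L. (2024), 'ERM-Lasso classification algorithm for multivariate Hawkes processes paths', arXiv:2407.11455.

Fuchs, J.-J. (2004), 'On sparse representations in arbitrary redundant bases', *IEEE Transactions on Information Theory* **50**, 1341–1344.

Greenshtein, E. & Ritov, Y. (2004), 'Persistence in high-dimensional linear predictor selection and the virtue of overparametrization', *Bernoulli* **10**, 971–988.

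Hansen, N. R., Reynaud-Bouret, P. & Rivoirard, V. (2015), 'Lasso and probabilistic inequalities for multivariate point processes', *Bernoulli* **21**, 83–143.

Hjort, N. L. & Pollard, D. (1993), 'Asymptotics for minimisers of convex processes', technical report, arXiv:1107.3806.

Lee, J. D., Sun, Y. & Taylor, J. E. (2015), 'On model selection consistency of regularized M-estimators', *Electronic Journal of Statistics* **9**, 608–642.

Lin, W. & Lv, J. (2013), 'High-dimensional sparse additive hazards regression', *Journal of the American Statistical Association* **108**, 247–264.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011), 'High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence', *Electronic Journal of Statistics* **5**, 935–980.

Slawski, M. & Hein, M. (2013), 'Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization', *Electronic Journal of Statistics* **7**, 3004–3056.

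Tao, J., Chen, Q., Snyder Jr., J. W., Kumar, A. S., Meisami, A. & Xue, L. (2023), 'A graphical point process framework for understanding removal effects in multi-touch attribution', arXiv:2302.06075. Journal version: *Management Science* (2025), doi:10.1287/mnsc.2023.00457.

van de Geer, S. A. & Bühlmann, P. (2009), 'On the conditions used to prove oracle results for the Lasso', *Electronic Journal of Statistics* **3**, 1360–1392.

Wainwright, M. J. (2009), 'Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)', *IEEE Transactions on Information Theory* **55**, 2183–2202.

Zhao, P. & Yu, B. (2006), 'On model selection consistency of Lasso', *Journal of Machine Learning Research* **7**, 2541–2563.

## Supplementary Materials

We write $\gamma$ for $\gamma_e$. Section A is complete on its own.

### A Proof of Theorem 1

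Define the simplex and the gradient error

$$
K=\{\boldsymbol u\ge0:\|\boldsymbol u\|_1\le M\},\qquad
\boldsymbol\eta(\boldsymbol u)=(V\boldsymbol u-\boldsymbol b)-G(\boldsymbol u-\boldsymbol\theta).
$$

**Step 1: the Chernoff bound.** Fix $\boldsymbol u\in K$ and a coordinate $k$. Since $\mathbb E\boldsymbol b=G\boldsymbol\theta$, we have $\eta_k(\boldsymbol u)=n^{-1}\sum_j(Y_j-\mathbb EY_j)$ for the independent variables

$$
Y_j=\int_0^{T_j}X_{j,k}\,\big(\boldsymbol u^\top\boldsymbol X_j\,dt-dN_j\big).
$$

With $\Lambda=M\overline X\,\overline T$, they satisfy $|Y_j|\le\overline X\,(\Lambda+N_j(\overline T))$.

Pascal's rule gives $\binom{N_j(t)}{l}=\int_0^t\binom{N_j(v-)}{l-1}\,dN_j(v)$ for $l\ge1$. The intensity is at most $M\overline X$, so (2) and induction yield $\mathbb E\binom{N_j(t)}{l}\le(M\overline Xt)^l/l!$. By the binomial theorem, $\mathbb E(1+c)^{N_j(\overline T)}\le e^{c\Lambda}$ for $c\ge0$. Put $\beta=\overline X/\sigma=1/(1+5\Lambda)$ and $c=e^\beta-1\le2\beta$. Then

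$$
\mathbb Ee^{|Y_j|/\sigma}\le e^{3\beta\Lambda}\le e^{3/5}<2 .
$$

For $|\tau|\le1$, the exponential series gives $e^{\tau y}\le1+\tau y+\tau^2(e^{|y|}-1)$. Hence

$$
\mathbb Ee^{\tau Y_j/\sigma}\le1+\tau\,\mathbb EY_j/\sigma+\tau^2\le\exp\big(\tau\,\mathbb EY_j/\sigma+\tau^2\big).
$$

Independence and Markov's inequality with $\tau=\pm\sqrt{x/n}$ now give

$$
\mathbb P\big(|\eta_k(\boldsymbol u)|>2\sigma\sqrt{x/n}\big)\le2e^{-2x+x}=2e^{-x}.
$$

Apply this to the $p+1$ coordinates at the $p+2$ vertices of $K$. Because $\boldsymbol\eta$ is affine and $2\sigma\sqrt{x/n}=\xi\gamma/4$, with probability at least $1-2(p+1)(p+2)e^{-x}$,

$$
\|\boldsymbol\eta(\boldsymbol u)\|_\infty\le\xi\gamma/4\quad\text{for all }\boldsymbol u\in K. \tag{5}
$$

The rest of the proof is deterministic and takes place on this event.

**Step 2: the optimality inequality.** Let $\tilde{\boldsymbol\theta}$ be any minimizer of $Q$ over the compact set $K$. Define

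$$
\boldsymbol g=\gamma\boldsymbol z+\boldsymbol\eta(\tilde{\boldsymbol\theta}),\qquad
\boldsymbol a_S=-G_{SS}^{-1}\boldsymbol g_S,\qquad \boldsymbol a_{S^{\mathsf c}}=0,\qquad
\boldsymbol h=G\boldsymbol a+\boldsymbol g .
$$

By (5), $\|\boldsymbol g\|_\infty\le(1+\xi/4)\gamma$, so $\|\boldsymbol a\|_\infty\le\delta$. Also $\boldsymbol h_S=0$ and $\boldsymbol h_{S^{\mathsf c}}=\boldsymbol g_{S^{\mathsf c}}-G_{S^{\mathsf c}S}G_{SS}^{-1}\boldsymbol g_S$. Assumption 3 therefore gives

$$
h_k\ge(1-\xi/4)\gamma-(1-\xi)(1+\xi/4)\gamma\ge\xi\gamma/2\qquad(k\in S^{\mathsf c}). \tag{6}
$$

By the definitions of $\boldsymbol\eta$, $\boldsymbol g$, and $\boldsymbol h$,

$$
\nabla Q(\tilde{\boldsymbol\theta})=G\boldsymbol d+\boldsymbol h,\qquad\text{where }\boldsymbol d=\tilde{\boldsymbol\theta}-(\boldsymbol\theta+\boldsymbol a). \tag{7}
$$

Since $\delta<\theta_{\min}$, we have $|a_k|<\theta_k$ on $S$. Thus $\boldsymbol\theta+\boldsymbol a\ge0$ and $\|\boldsymbol\theta+\boldsymbol a\|_1<2\|\boldsymbol\theta\|_1\le M$, so this point lies in $K$. Moving from $\tilde{\boldsymbol\theta}$ toward it cannot decrease $Q$. Therefore

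$$
0\ \ge\ \boldsymbol d^\top\nabla Q(\tilde{\boldsymbol\theta})\ \ge\ \boldsymbol d^\top G\boldsymbol d+\frac{\xi\gamma}{2}\|\boldsymbol d_{S^{\mathsf c}}\|_1,
$$

where we used (6), (7), and $\boldsymbol d_{S^{\mathsf c}}=\tilde{\boldsymbol\theta}_{S^{\mathsf c}}\ge0$. Both terms on the right are nonnegative, so both vanish. The second gives $\boldsymbol d_{S^{\mathsf c}}=0$. The first then gives $\boldsymbol d_S=0$, as $G_{SS}$ is positive definite. Hence $\tilde{\boldsymbol\theta}=\boldsymbol\theta+\boldsymbol a$, and

$$
\tilde{\boldsymbol\theta}_{S^{\mathsf c}}=0,\qquad\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\delta,\qquad\|\tilde{\boldsymbol\theta}\|_1<M .
$$

**Step 3: removing the simplex.** Every minimizer over $K$ has $L_1$-norm less than $M$. It is therefore a local minimizer over the orthant, and by convexity it solves (3). No solution of (3) lies outside $K$, since the segment joining it to $\tilde{\boldsymbol\theta}$ would contain a minimizer over $K$ of norm exactly $M$. So the solutions of (3) are precisely the minimizers over $K$, and Step 2 applies to all of them.

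Parts (i) and (ii) follow by substitution, using $2(p+2)\le3(p+1)$ for (ii). $\qquad\blacksquare$

### B Proof of Theorem 2

Work on the event (5) and keep the notation of Step 2. The derivation of (5)–(7) did not use $\theta_{\min}$. Write $\boldsymbol\Delta=\tilde{\boldsymbol\theta}-\boldsymbol\theta$ and $|\boldsymbol u|_G=(\boldsymbol u^\top G\boldsymbol u)^{1/2}$. We now compare $\tilde{\boldsymbol\theta}$ with $\boldsymbol\theta\in K$. From $\boldsymbol\Delta^\top\nabla Q(\tilde{\boldsymbol\theta})\le0$, (6), and (7),

$$
|\boldsymbol\Delta|_G^2+\frac{\xi\gamma}{2}\|\boldsymbol\Delta_{S^{\mathsf c}}\|_1\le\boldsymbol\Delta^\top G\boldsymbol a\le|\boldsymbol\Delta|_G\,|\boldsymbol a|_G .
$$

Every $\boldsymbol v\in\mathbb R^S$ satisfies $\boldsymbol v^\top G_{SS}^{-1}\boldsymbol v\le s\kappa\|\boldsymbol v\|_\infty^2$. Taking $\boldsymbol v=\boldsymbol g_S$ bounds $|\boldsymbol a|_G$, and we obtain

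$$
|\boldsymbol\Delta|_G\le|\boldsymbol a|_G\le\tfrac54\gamma\sqrt{s\kappa},\qquad
\|\boldsymbol\Delta_{S^{\mathsf c}}\|_1\le\frac{|\boldsymbol a|_G^2}{2\xi\gamma}\le\frac{s\delta}{\xi}.
$$

Next let

$$
\boldsymbol w=G_{SS}^{-1}(G\boldsymbol\Delta)_S=\boldsymbol\Delta_S+(G_{S^{\mathsf c}S}G_{SS}^{-1})^\top\boldsymbol\Delta_{S^{\mathsf c}}.
$$

Define $\boldsymbol f$ by $\boldsymbol f_S=G_{SS}^{-1}\operatorname{sign}(\boldsymbol w)$ and $\boldsymbol f_{S^{\mathsf c}}=0$. Then $|\boldsymbol f|_G\le\sqrt{s\kappa}$, and the Cauchy–Schwarz inequality gives $\|\boldsymbol w\|_1=\boldsymbol f^\top G\boldsymbol\Delta\le s\delta$. By Assumption 3,

$$
\|\boldsymbol\Delta\|_1\le\|\boldsymbol w\|_1+2\|\boldsymbol\Delta_{S^{\mathsf c}}\|_1\le3s\delta/\xi<M/2 .
$$

Hence $\|\tilde{\boldsymbol\theta}\|_1<M$, and Step 3 completes the proof. $\qquad\blacksquare$

### C Proof of Theorem 3

Each direct effect and each deletion probability has the form $1-A/L$, with $0\le A\le L$ and $L\ge\underline\lambda$. The estimates satisfy $0\le\hat A\le\hat L$. By (1), both $|\hat A-A|$ and $|\hat L-L|$ are at most $(1+m\overline\psi)\varepsilon=\rho\underline\lambda$. Thus $\hat L>0$, and

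$$
\Big|\frac{\hat A}{\hat L}-\frac AL\Big|\le\frac{|\hat A-A|}{L}+\frac{\hat A}{\hat L}\cdot\frac{|\hat L-L|}{L}\le2\rho .
$$

This proves the bound for the direct effect.

For the total effect, run the true and estimated deletion procedures with the same independent uniform variables. There are at most $m-1$ steps. Given agreement so far, the procedures disagree at the next step with probability at most $2\rho$. If they never disagree, the final direct effects differ by at most $2\rho$, and otherwise they differ by at most $1$. The expectations therefore differ by at most $2m\rho$. $\qquad\blacksquare$

### D Proof of Theorem 4

**(a)** Take $p=4$, $q=e=1$, and $T_j=1/3$. Split the window into $I_i=((i-1)/9,\,i/9]$ for $i=1,2,3$. On every path, the firm places one event of each of the types $2$, $4$, and $3$, at times $0$, $1/9$, and $2/9$, respectively. Choose step kernels so that the covariates take the following values on $(I_1,I_2,I_3)$:

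$$
X_0=(1,1,1),\quad X_1=(0,0,0),\quad X_2=(1,2,6),\quad X_3=(0,0,1),\quad X_4=(0,\tfrac25,2).
$$

Each kernel uses mass at most one for this purpose. Its remaining mass is placed at lags longer than the window, as is all the mass of $\psi_{11}$.

Let $\theta_2=\theta_3=1$ and $\theta_0=\theta_1=\theta_4=0$, so that $S=\{0,2,3\}$. The covariates are deterministic, $X_0,X_2,X_3$ are linearly independent, and $X_4=\frac25(X_2-X_0)$. Hence $\|G_{S^{\mathsf c}S}G_{SS}^{-1}\|_{1,\infty}=4/5$, and independent paths satisfy Assumptions 1–3.

Let $y_i$ be nine times the average number of conversions in $I_i$. Suppose that a solution of (3) has $\hat{\boldsymbol\theta}_{S^{\mathsf c}}=0$ and error less than $1$, so that $\hat\theta_2,\hat\theta_3>0$. Let $r_i$ be $y_i$ minus the fitted intensity on $I_i$, and put $\gamma'=9\gamma$. The optimality conditions in coordinates $3$, $2$, and $4$ read

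$$
r_3=\gamma',\qquad r_1+2r_2+6r_3=\gamma',\qquad \tfrac25r_2+2r_3\le\gamma'.
$$

They imply

$$
r_2\le-\tfrac52\gamma'\le0,\qquad r_1=-5\gamma'-2r_2\ge0. \tag{8}
$$

Consequently, $2y_1-y_2=\hat\theta_0+2r_1-r_2\ge0$. However, $2y_1-y_2$ is an average of $n$ i.i.d. variables with mean zero and finite positive variance. By the central limit theorem, the event $\{2y_1-y_2<0\}$ has probability tending to $1/2$. This event does not depend on $\gamma$.

**(b)** Prepend an interval $I_0$ of length $1/9$ on which $X_1,\dots,X_4$ vanish, again keeping all unused kernel mass beyond the window. Add a firm-initiated type $5$, with one event at time $0$ and a delayed kernel, so that $X_5=(0,1,1,1)$ on $(I_0,\dots,I_3)$. Take $\theta_0=\theta_2=\theta_3=1$, $\theta_5=1/n$, and $\theta_1=\theta_4=0$. The four active covariates are linearly independent, and $X_4=\frac25(X_2-X_5)$. So the assumptions hold as before.

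A solution with the two stated properties still satisfies (8). It also has $\hat\theta_0>0$, which gives $r_0+r_1+r_2+r_3=0$, that is, $r_0=4\gamma'+r_2$. Therefore

$$
2y_1-y_2-y_0=\hat\theta_5+2r_1-r_2-r_0=\hat\theta_5-14\gamma'-6r_2\ge0 .
$$

The variables $ny_i/9$ are independent and Poisson, with means of order $n$. The left side thus has mean $1/n$ and standard deviation of order $n^{-1/2}$, and it is asymptotically normal after standardization. It is negative with probability tending to $1/2$. $\qquad\blacksquare$
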